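# Two Thresholds in the Search Time of Gaussian Process-Based Search with Inverse-Distance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process-based search (GPS) algorithm avoids the matrix inversion of kriging by weighting each simulated solution by its distance raised to a power $-b$. We ask how much search efficiency this shortcut gives up. We consider Lipschitz objectives on a $d$-dimensional grid or cube, the correlation function $\exp(-a_0t^{2H})$ with $0<H<1$, and exact sampling of one solution per iteration. Estimation errors are at most of the order of the grid spacing to the power $H$, and are zero on the cube. For $b>d+H$ we determine, up to a constant factor and for every such objective, the expected number of iterations needed to visit an $\epsilon$-optimal solution. No convex weights achieve a smaller order, and noise-free kriging has the same order on objectives in its native space. For $b<d$ the algorithm is within a constant factor of blind random search, and the lower bound persists under bounded noise of any size. For $d<b<d+H$ and a unique maximizer with growth of order $q$, GPS needs of the order of $N^{(q-H)/(q-H+b-d)}$ iterations when blind search needs $N$.

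*Subject classifications:* optimization via simulation; random search; inverse-distance weighting; rate of convergence.

## 1. Introduction

A random search algorithm for optimization via simulation spends computation on a sampling distribution in order to save simulation effort. The natural benchmark is blind search, which samples uniformly and ignores all outputs. Global convergence does not distinguish an algorithm from this benchmark, because blind search also converges.

The GPS algorithm of Sun et al. (2014) samples each solution in proportion to its probability of improvement under a fitted Gaussian process. Its distinctive feature is the fit. The kriging weights, which require a matrix inversion, are replaced by explicit convex weights, such as the inverse-distance weights of Shepard (1968). Sun et al. argue that little is lost, since the fit only has to guide the search. They use the exponent $b=4$ in dimensions 1 through 15 and report that performance is insensitive to the weights. In this paper we ask when the inversion-free fit searches as fast as kriging, and when it beats blind search at all.

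The related results fall into three groups. The first concerns GPS and its descendants. Sun et al. (2014) prove global convergence on finite sets, and Sun et al. (2018) prove it for a continuous version. Wang et al. (2025) obtain an upper bound on the rate for a class of Gaussian process-based random searches with a lower-bounded sampling distribution. These results allow a fixed noise level, which our upper bounds do not. They do not show a gain over blind search or identify the role of $b$.

The second group concerns noise-free optimization. Bull (2011) and Wang et al. (2026) give worst-case rates for kriging-based expected improvement and Thompson sampling. Our upper bounds share an outline with such analyses: good solutions retain a constant chance of selection, and few iterations can have a large predictive variance. Hansen et al. (1991) and Bachoc et al. (2021) describe the cost of certified Lipschitz optimization by an integral of a negative power of the optimality gap. Our answer has a similar form. The closest algorithm is LIPO (Malherbe and Vayatis 2017), which filters uniform proposals by a Lipschitz bound. Its upper bound at a peak of order $q>1$ corresponds formally to $H=1$ in our formula. The lower bound proved there is exponentially small and does not match it.

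The third group concerns inverse-distance weights themselves. Bemporad (2020) uses them for global optimization. For evenly spread points, Farwig (1986) shows that the order of the interpolation error changes at $b=d$ and $b=d+1$. Our thresholds are analogous. However, the points chosen by GPS are clustered, and the clusters feed back into the sampling distribution, so estimates for evenly spread points do not apply.

We work under the assumptions listed in the abstract and stated precisely in §2. Let $T$ be the number of iterations until an $\epsilon$-optimal solution is visited, let $N$ be the mean of the same quantity for blind search, and let $\Delta(x)$ be the optimality gap of $x$. With $\mu$ the uniform distribution, Theorem 1 shows that for every Lipschitz objective

$$
\mathrm E T\asymp\int\min\Big\{N,\ \frac{\log^{d/(2H)}\big(2+N\Delta^{d/H}\big)}{\Delta^{d/H}}\Big\}\,d\mu\quad\text{if } b>d+H,
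\qquad \mathrm ET\asymp N\quad\text{if } b<d .
$$

The integral is a lower bound for all convex weights. It is also the order for noise-free kriging when the objective lies in the native space of the process. If $\Delta(x)\asymp\|x-x^*\|^q$, Theorem 2 gives

$$
\mathrm ET\asymp N^{\kappa},\qquad \kappa=\frac{q-H}{q-H+\theta},\qquad \theta=\min\{(b-d)_+,H\},
$$

with an $N^{o(1)}$ loss at $b=d$ and $b=d+H$. Both thresholds are therefore sharp. To our knowledge these are the first matching bounds on the search time of this sampling scheme as the grid is refined, for either fit.

Section 2 formulates the problem and explains the mechanism. Section 3 establishes properties of the sampling distribution, and §4 derives the search times. Section 5 applies them to the original parameter settings, and §6 concludes. The propositions are proved in the appendices.

## 2. The Search Time of a Sampling Distribution

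### 2.1. Problem and Algorithm

We maximize $g(x)=\mathrm E[G(x)]$ over $\Theta$. The set $\Theta$ is either the grid $\{\delta,2\delta,\dots,1\}^d$, where $1/\delta$ is an integer, or the cube $[0,1]^d$, for which we put $\delta=0$. Let $x^*$ be a maximizer, $g^*=g(x^*)$, $\Delta=g^*-g$ and $S_u=\{x:\Delta(x)\le u\}$. Fix $\epsilon\ge0$ with $\mu(S_\epsilon)>0$, and let

$$N=1/\mu(S_\epsilon).$$

Notice that $\delta\le N^{-1/d}$.

Let $M$ be a centered stationary Gaussian process with covariance $\sigma^2h(\|x-y\|)$. Suppose that the distinct solutions $x_1,\dots,x_n$ have been visited. Let $\bar G_i$ be their sample means, and let $v_i$ be the estimated variances of these means. Given weights $\lambda_i(x)$, the model of Sun et al. (2014) has mean $m(x)$ and variance $s^2(x)$, where

$$
m(x)=\sum_i\lambda_i(x)\bar G_i,\qquad s^2(x)=\tilde\sigma^2(x)+\sum_i\lambda_i(x)^2v_i,\qquad
\tilde\sigma^2(x)=\mathrm{Var}\Big[M(x)-\sum_i\lambda_i(x)M(x_i)\Big].
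$$

Write $\hat g^*=\max_i\bar G_i$ and $g^\circ=\max_i g(x_i)$, and let $\bar\Phi$ be the standard normal tail. The probability of improvement is

$$p(x)=\bar\Phi\big((\hat g^*-m(x))/s(x)\big),$$

with $p(x)=0$ if $s(x)=0$. The first solution is drawn from $\mu$. Each later iteration draws one solution from the distribution proportional to $p\,d\mu$ and simulates it. Revisits count as iterations.

The *search time* $T$ is the first iteration that visits $S_\epsilon$. No visited solution is $\epsilon$-optimal before $T$. If the estimation errors are at most $\epsilon$, the sample-best solution is $3\epsilon$-optimal from $T$ on.

We consider three kinds of weights.

- *Convex weights* are measurable, nonnegative, sum to one and satisfy $\lambda_i(x_j)=1\{i=j\}$. They may depend on the whole history.
- *Inverse-distance weights of order $b>0$* are convex weights that, at an unvisited $x$, are proportional to numbers lying between two fixed positive multiples of $\|x-x_i\|^{-b}$.
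- *Kriging weights* minimize $\tilde\sigma^2(x)$ over all real weights.

**Condition 1.** $h(t)=\exp(-a_0t^{2H})$, where $a_0>0$ and $0<H<1$.

**Condition 2.** $g$ is $L$-Lipschitz. When kriging weights are used, $g$ also has an extension of norm at most $L$ in the native space (reproducing kernel Hilbert space) of $M$.

**Condition 3.** At all times, $|\bar G_i-g(x_i)|\le\eta$ and $v_i\le\eta^2$, where $\eta=K\delta^H$. When kriging weights are used, $K=0$.

Condition 3 says that the estimation error is at most of the order of the prior standard deviation of the difference between two neighboring solutions. It does not require that neighbors be ranked correctly. Normal outputs are treated in §4.4. For some results we add a growth condition, which allows any number of inferior local optima.

**Condition 4.** $c_1\|x-x^*\|^q\le\Delta(x)\le c_2\|x-x^*\|^q$ on $\Theta$, where $q\ge1$ and $c_1,c_2>0$.

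The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, $\sigma$, the constants in the conditions in force, the constants defining inverse-distance weights, and a fixed exponent $\theta$. They do not depend on $\delta$, on $\epsilon$, or otherwise on $g$. The symbol $\asymp$ means equality up to such factors.

Let $B(x,\rho)$ be the closed ball in $\Theta$. For $x\in\Theta$ we have $\mu(B(x,\rho)\setminus\{x\})\le C\rho^d$ for all $\rho$, and

$$
\mu(B(x,\rho))\ge c\rho^d\ \ (\rho\le C),\qquad \mu(B(x,\rho))\le C\rho^d\ \ (\rho\ge\delta). \tag{1}
$$

Summing over dyadic shells gives, for $y\in\Theta$,

$$
\int_{0<\|x-y\|\le\rho}\frac{d\mu(x)}{\|x-y\|^{\beta}}\le C\rho^{d-\beta}\ \ (0<\beta<d),\qquad
\int_{\|x-y\|>\rho}\frac{d\mu(x)}{\|x-y\|^{\beta}}\le C\rho^{d-\beta}\ \ (\beta>d). \tag{2}
$$

### 2.2. The Idea Behind the Thresholds

This subsection is informal and is not used in the proofs. Suppose that $n$ solutions fill a ball of radius $R$ around a peak of order $q$, and that $b>d$. At a typical point of the ball, the nearest neighbors contribute $R^Hn^{-H/d}$ to $s(x)$. The bulk of the cluster, at distance about $R$, retains a fraction $n^{-(b-d)/d}$ of the weight and contributes $R^Hn^{-(b-d)/d}$. Hence $s\approx R^Hn^{-\theta/d}$.

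Sampling continues wherever $s$ exceeds the gap $R^q$, so $R^{q-H}\approx n^{-\theta/d}$. The target is found when $n\approx NR^d$, which gives $n\approx N^\kappa$. If $b<d$, the bulk always retains a constant fraction of the weight. The variance then stays large, and the sampled region never shrinks.

## 3. Properties of the Sampling Distribution

### 3.1. The Probability of Improvement

For an unvisited $x$, let $r_i=\|x-x_i\|$ and $\underline r=\min_ir_i$. The first proposition shows that the error of the fitted mean is always dominated by the fitted standard deviation. Consequently, the weights affect the order of the search time only through $s$.

**Proposition 1.** *Let $x$ be unvisited.*

*(i) Under Condition 1, convex weights satisfy, for $0<\rho\le\sqrt d$,*
$$\tilde\sigma(x)\ge c\rho^H\sum_{i:\,r_i\ge\rho}\lambda_i(x).$$

*(ii) Under Conditions 1 and 3, convex weights satisfy $c\underline r^H\le s(x)\le C\sum_i\lambda_i(x)r_i^H$, and kriging weights satisfy $s(x)\asymp\underline r^H$.*

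*(iii) Under Conditions 1–3, both kinds of weights satisfy*
$$
ce^{-w^2}\le p(x)\le Ce^{-w^2/4},\qquad w=(g^\circ-g(x))_+/s(x). \tag{3}
$$
*At a visited solution, the upper bound in (3) holds with $\eta$ in place of $s(x)$ if $\eta>0$, and $p(x)=0$ if $\eta=0$.*

### 3.2. Where the Variance Remains Large

The next two results hold for every configuration of visited solutions.

**Proposition 2.** *Suppose that Condition 1 holds and that the weights are inverse-distance weights of order $b<d$. If the sample means lie in an interval of length $D$ and the visited set has measure at most $1/2$, then $\int p\,d\mu\ge\bar\Phi(CD)/4$.*

**Proposition 3.** *Suppose that Conditions 1 and 3 hold. Let either $\theta=H$, with convex or kriging weights, or $0<\theta<H$, with inverse-distance weights of order $b\le d+\theta$. There is a constant $a\in(0,1]$ with the following property. If $0<R\le1$, between one and $n$ solutions have been visited, and $\delta\le aRn^{-1/d}$, then*
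$$
\mu\{x\in B(x^*,R):\ x\text{ is unvisited and } s(x)\ge cR^Hn^{-\theta/d}\}\ge cR^d .
$$

### 3.3. How Often the Variance Can Be Large

Given a measurable function $u>0$ on $\Theta$, call an iteration after the first *wide* if it visits a new solution $x$ at which $s(x)>u(x)$ just before the visit. For kriging, each visit reduces the variance everywhere. With inverse-distance weights, a visit can increase the variance elsewhere, so we must control the interaction between distant regions.

Partition $\Theta$ into finitely many nonempty layers $E_j$, and let $u$ equal a constant $u_j$ on $E_j$. For each $j$, tile $\mathbb R^d$ with half-open cubes of side $\rho_j$, and let $\mathcal Q_j$ be the set of cubes that meet $E_j$. Define

$$
\Psi_j(y)=\sum_{Q\in\mathcal Q_j}\Big(1+\frac{\operatorname{dist}(y,Q)}{\rho_j}\Big)^{H-b},\qquad
\Gamma=\sup_{y\in\Theta}\sum_j\frac{\rho_j^H}{u_j}\Psi_j(y).
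$$

The quantity $\Gamma$ bounds the number of wide iterations, up to a constant, that one visit can cause. For kriging we put $b=d+1$ in these definitions.

**Proposition 4.** *Suppose that Conditions 1 and 3 hold, with kriging weights or inverse-distance weights of order $b>d$. There is a constant $c_*>0$ such that, if $\Gamma\le c_*$, then on every path and for every $n$, at most $\sum_j|\mathcal Q_j|+n/2$ of the first $n$ iterations are wide. Moreover,*
$$
\Psi_j(y)\le C\big(1+\operatorname{dist}(y,E_j)/\rho_j\big)^{-(b-d-H)}\quad\text{if } b>d+H, \tag{4}
$$
$$
\Psi_j(y)\le C|\mathcal Q_j|^{(H-\theta)/d}\quad\text{if } b\ge d+\theta\text{ and } 0<\theta<H. \tag{5}
$$

## 4. Search Time of the GPS Algorithm

Throughout this section, Conditions 1–3 hold and the weights are convex or kriging weights, unless stated otherwise.

### 4.1. Preliminary Lemmas

We realize the algorithm by acceptance-rejection, as Sun et al. (2014) do. Draw independent *proposals* $U_1,U_2,\dots$ from $\mu$, and accept each $U_k$ with the current probability $p(U_k)$. We set $p\equiv1$ for the first proposal. The accepted proposals are the iterations of GPS. Let $\tau_u$ be the index of the first accepted proposal in $S_u$, and let $\tau=\tau_\epsilon$.

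**Lemma 1.** *$\mathrm E\tau_u\le C/\mu(S_u)$. In particular, $N\le\mathrm E\tau\le CN$.*

*Proof.* Before $\tau_u$, every $x\in S_u$ is unvisited and has $g(x)>g^\circ$. By (3), $p\ge c$ on $S_u$, so each proposal succeeds with conditional probability at least $c\mu(S_u)$. That probability is also at most $\mu(S_u)$. □

We now introduce the length scale that governs the search. The function $\ell\mapsto\ell^H\sqrt{\log(N\ell^d)}$ increases from $0$ to $\infty$ on $[N^{-1/d},\infty)$. Hence there is a unique $\ell(x)\ge N^{-1/d}$ such that

$$
N\ell(x)^d=\exp\big(\Delta(x)^2/\ell(x)^{2H}\big). \tag{6}
$$

Define

$$J=\int\ell(x)^{-d}\,d\mu(x).$$

**Lemma 2.** *The following statements hold.*

*(i) $\delta\le\ell(x)\le C$, and $|\ell(x)^H-\ell(y)^H|\le L\|x-y\|$.*

*(ii) With $z=N\Delta^{d/H}$, we have $\ell^{-d}\asymp N\min\{1,z^{-1}\log^{d/(2H)}(2+z)\}$. Thus $J$ has the order of the integral in §1.*

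*(iii) $\min\{N,\Delta^{-d}\}\le C\ell^{-d}$. If $\eta>0$, then also $Ne^{-\Delta^2/(16\eta^2)}\le C\ell^{-d}$.*

*(iv) Under Condition 4, $J\le CN^{1-H/q}$.*

*Proof.* Let $v=N\ell^d\ge1$, so that $\Delta=\ell^H\sqrt{\log v}$. Distinguishing $v\le e$ from $v>e$ gives

$$\ell\le\max\{(e/N)^{1/d},\Delta^{1/H}\}. \tag{7}$$

Since $\Delta\le L\sqrt d$, it follows that $\ell\le C$. The derivative of $\Delta$ with respect to $\ell^H$ is

$$\sqrt{\log v}+\frac{d}{2H\sqrt{\log v}}\ge\sqrt{2d/H}\ge1 .$$

Because $\Delta$ is $L$-Lipschitz, this proves (i).

For (ii), notice that $z=v(\log v)^{d/(2H)}$. If $z\le e$, then $v\le e$ and both sides are of order $N$. If $z>e$, then $\log v\asymp\log(2+z)$ and $\ell^{-d}=Nz^{-1}(\log v)^{d/(2H)}\le N$.

The first claim in (iii) follows from (7) and $\Delta^{1/H}\le C\Delta$. For the second, $\eta\le KN^{-H/d}$ gives $\Delta^2/\eta^2\ge K^{-2}v^{2H/d}\log v$. Hence $e^{-\Delta^2/(16\eta^2)}\le C/v$.

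For (iv), let $R=N^{-H/(qd)}\ge\delta$ and fix $\beta\in(H/q,1)$. By (ii) and Condition 4,

$$\ell(x)^{-d}\le CN\min\{1,(\|x-x^*\|/R)^{-\beta qd/H}\}.$$

Because $\beta qd/H>d$, (1) and (2) give $J\le CNR^d$. □

**Lemma 3.** *Suppose that, on every path and for every $n$, at most $A+n/2$ of the first $n$ iterations are wide. Then*
$$
\mathrm ET\le C\Big(A+J+N\int e^{-\Delta^2/(16u^2)}\,d\mu\Big).
$$

*Proof.* Let $T'$ be the number of iterations up to $T$ that are not wide. Since $T$ is finite and $T\le A+T/2+T'$, it suffices to bound $\mathrm ET'$.

Call proposal $k\le\tau$ *early* if $k\le\tau_{\Delta(U_k)/2}$. For fixed $x$, the event $\{k\le\min(\tau,\tau_{\Delta(x)/2})\}$ is determined before $U_k$ is drawn. The expected number of early proposals is therefore

$$
\int\mathrm E\min\{\tau,\tau_{\Delta(x)/2}\}\,d\mu(x)\le C\int\min\{N,\Delta^{-d}\}\,d\mu\le CJ .
$$

Here we used Lemma 1, the inclusion $B(x^*,\Delta(x)/(2L))\subset S_{\Delta(x)/2}$ together with (1), and Lemma 2(iii).

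If a proposal $U_k=x$ with $k\le\tau$ is not early, then $g^\circ-g(x)\ge\Delta(x)/2$. If its acceptance would not be wide, then either $s(x)\le u(x)$ or $x$ has been visited. By Proposition 1(iii), its acceptance probability is then at most

$$C\big(e^{-\Delta(x)^2/(16u(x)^2)}+e^{-\Delta(x)^2/(16\eta^2)}\big),$$

where the second term is absent if $\eta=0$. Integrate over $x$ and sum over $k\le\tau$. The result follows from $\mathrm E\tau\le CN$ and Lemma 2(iii). □

**Lemma 4.** $\mathrm ET\ge cJ$.

*Proof.* Fix $x\in\Theta$ and write $\ell=\ell(x)$. By Proposition 1(ii), there is a constant $\Lambda\ge2$ such that $s\ge2\ell^H$ on $B(x,\ell)$ whenever $B(x,\Lambda\ell)$ contains no visited solution. For $y\in B(x,\ell)$ we then have

$$
\Big(\frac{(g^\circ-g(y))_+}{s(y)}\Big)^2\le\Big(\frac{\Delta(x)+L\ell}{2\ell^H}\Big)^2\le\frac{\Delta(x)^2}{\ell^{2H}}+C .
$$

By (3) and (6), $p(y)\ge c/(N\ell^d)$. Thus, as long as $B(x,\Lambda\ell)$ is unvisited, each proposal produces a visit to it with conditional probability at least $c/N$.

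Let $\pi(x)$ be the probability that this ball is visited by iteration $T$. Let $\tau'\le\tau$ be the index of the first accepted proposal in $B(x,\Lambda\ell)\cup S_\epsilon$. Summing conditional probabilities over $k\le\tau'$ gives

$$\pi(x)\ge c\,\mathrm E\tau'/N,\qquad 1-\pi(x)\le\Pr\{U_{\tau'}\in S_\epsilon\}\le\mathrm E\tau'/N .$$

Hence $\pi(x)\ge c/(1+c)$. Integrating against $\ell^{-d}\,d\mu$, we obtain

$$
cJ\le\mathrm E\sum_{y\text{ visited by }T}\ \int_{\{x:\ \|x-y\|\le\Lambda\ell(x)\}}\ell(x)^{-d}\,d\mu(x).
$$

It remains to bound each integral by a constant. The points with $L\Lambda\ell(x)^{1-H}>1/2$ have $\ell(x)\ge c$, so they contribute at most $C$. At the other points of the domain of integration, Lemma 2(i) gives $|\ell(x)^H-\ell(y)^H|\le\ell(x)^H/2$. These points lie in $B(y,C\ell(y))$ and have $\ell(x)\asymp\ell(y)$. By (1), they also contribute at most $C$. □

### 4.2. General Lipschitz Objectives

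**Theorem 1.** *Suppose that Conditions 1–3 hold.*

*(a) For all convex weights and for kriging weights, $cJ\le\mathrm ET\le CN$.*

*(b) For inverse-distance weights of order $b>d+H$ and for kriging weights, $\mathrm ET\asymp J$.*

*(c) For inverse-distance weights of order $b<d$, we have $\Pr\{T\le n\}\le Cn/N$ for all $n$, and $\mathrm ET\asymp N$.*

*The tail bound in (c) and the bound $\mathrm ET\ge cN$ remain valid without Conditions 2 and 3 if all sample means stay in an interval of fixed length $D$. The constants then depend on $D$.*

*Proof.* Part (a) follows from Lemmas 1 and 4, because $T\le\tau$.

For (b) we need the upper bound. Use the nonempty layers among

$$E_j=\{x:2^{-j-1}<\ell(x)^H\le2^{-j}\},\qquad j\in\mathbb Z .$$

There are finitely many, and they satisfy $2^{-j}\le C$. Put $u_j=2^{-j-3}$ and $\rho_j=(a2^{-j})^{1/H}$, where $a\in(0,1]$ is to be chosen.

Let $y\in E_{j_0}$. If $|j-j_0|\ge2$, Lemma 2(i) gives $\operatorname{dist}(y,E_j)\ge2^{-j-2}/L$. Therefore $\rho_j/\operatorname{dist}(y,E_j)\le C2^{-j(1/H-1)}$, and (4) yields

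$$
\Gamma\le Ca\Big(3+\sum_j2^{-j(1/H-1)(b-d-H)}\Big)\le Ca .
$$

The constants here do not depend on $a$. Fix $a$ so that $\Gamma\le c_*$.

To count the cubes, choose a point of $Q\cap E_j$ for each $Q\in\mathcal Q_j$. The balls of radius $\rho_j$ around these points have bounded overlap, and each has measure at least $c\rho_j^d$. On them, $\ell^H\le2^{-j}+L\rho_j\le C2^{-j}$. Consequently,

$$
\sum_j|\mathcal Q_j|\le C\int\sum_j2^{jd/H}\,1\{\ell^H\le C2^{-j}\}\,d\mu\le CJ .
$$

Finally, $u\le\ell^H/4$, so (6) gives $Ne^{-\Delta^2/(16u^2)}\le\ell^{-d}$. Proposition 4 and Lemma 3 now give $\mathrm ET\le CJ$.

For (c), the visited set has measure at most $1/2$ during the first $N/2$ iterations, because $\delta^d\le1/N$. By Proposition 2, each of these iterations hits $S_\epsilon$ with conditional probability at most $C/N$. The tail bound follows, and it is trivial for larger $n$. Taking $n=\lfloor N/(2C)\rfloor$ gives $\mathrm ET\ge cN$. Under Conditions 2 and 3 we may take $D=L\sqrt d+2K$, and (a) supplies the upper bound. □

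### 4.3. Objectives with an Isolated Peak

For $0\le\theta\le H$, let $\kappa(\theta)=(q-H)/(q-H+\theta)$. For $\theta>0$, let $R=N^{-\theta/(d(q-H+\theta))}$. Then $\delta\le R\le1$ and

$$
NR^d=R^{-d(q-H)/\theta}=N^{\kappa(\theta)}. \tag{8}
$$

**Lemma 5.** *Suppose that Condition 4 holds, and let $\theta$ and the weights be as in Proposition 3. Then $\Pr\{T\le n\}\le CnN^{-\kappa(\theta)}$ for all $n$, and $\mathrm ET\ge cN^{\kappa(\theta)}$.*

*Proof.* Let $a$ be the constant of Proposition 3. It suffices to consider $n\le a^dN^{\kappa(\theta)}$. By (8), we then have $aRn^{-1/d}\ge N^{-1/d}\ge\delta$ and $R^Hn^{-\theta/d}\ge R^q$.

Hence, before each of the iterations $2,\dots,n$, there is a set of unvisited points in $B(x^*,R)$, of measure at least $cR^d$, on which $s\ge cR^q$. On this set $g^\circ-g\le\Delta\le c_2R^q$, so (3) gives $\int p\,d\mu\ge cR^d$. Each of the first $n$ iterations therefore hits $S_\epsilon$ with conditional probability at most $C/(NR^d)=CN^{-\kappa(\theta)}$. The bound on the mean follows as in Theorem 1(c). □

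**Lemma 6.** *Suppose that Condition 4 holds, that $0<\theta<H$, and that the weights are inverse-distance weights of order $b\ge d+\theta$. Then $\mathrm ET\le CN^{\kappa(\theta)}$.*

*Proof.* Let $R_j=2^jR$. Take $E_0=B(x^*,R)$ and $E_j=B(x^*,R_j)\setminus B(x^*,R_{j-1})$ for $j\ge1$. The nonempty layers have $R_j\le2\sqrt d$. Put

$$
u_j=\frac{R_j^q}{j+1},\qquad \rho_j=R_j\Big(\frac{aR_j^{q-H}}{(j+1)^3}\Big)^{1/\theta},
$$

with $a$ small enough that $\rho_j\le R_j$. Then $|\mathcal Q_j|\le C(R_j/\rho_j)^d$, and (5) gives

$$
\Gamma\le C\sum_j\frac{\rho_j^\theta R_j^{H-\theta}}{u_j}=Ca\sum_j(j+1)^{-2}.
$$

Fix $a$ so that $\Gamma\le c_*$. By (8),

$$
\sum_j|\mathcal Q_j|\le C\sum_j(j+1)^{3d/\theta}R_j^{-d(q-H)/\theta}\le CN^{\kappa(\theta)} .
$$

On $E_j$ with $j\ge1$, we have $\Delta/u_j\ge c(j+1)$. Thus

$$
N\int e^{-\Delta^2/(16u^2)}\,d\mu\le CN\sum_{j\ge0}R_j^d\,e^{-c(j+1)^2}\le CN^{\kappa(\theta)} .
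$$

Lemma 2(iv) gives $J\le CN^{\kappa(H)}\le CN^{\kappa(\theta)}$. Proposition 4 and Lemma 3 complete the proof. □

**Theorem 2.** *Suppose that Conditions 1–4 hold and that the weights are inverse-distance weights of order $b$. Let*
$$
\kappa=\begin{cases}1,& b\le d,\\[2pt] \dfrac{q-H}{q-H+b-d},& d<b<d+H,\\[8pt] 1-H/q,& b\ge d+H.\end{cases}
$$
*If $b\notin\{d,d+H\}$, then*
$$\mathrm ET\asymp N^\kappa\qquad\text{and}\qquad\Pr\{T\le n\}\le CnN^{-\kappa}\quad\text{for all }n. \tag{9}$$
*If $b\in\{d,d+H\}$, then $\mathrm ET=N^{\kappa+o(1)}$ as $N\to\infty$. For kriging weights, (9) holds with $\kappa=1-H/q$.*

*Proof.* For $b<d$, use Theorem 1(c). For $d<b<d+H$, use Lemmas 5 and 6 with $\theta=b-d$. For $b>d+H$ and for kriging, use Lemma 5 with $\theta=H$, Theorem 1(b) and Lemma 2(iv).

For $b=d$, combine Theorem 1(a) with Lemma 5 for arbitrarily small $\theta>0$. For $b=d+H$, combine Lemma 5 for $\theta=H$ with Lemma 6 for $\theta$ arbitrarily close to $H$. □

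On the cube, $N\asymp\epsilon^{-d/q}$ for small $\epsilon$. Whenever (9) holds, the best optimality gap after $n$ exact evaluations is therefore of exact order $n^{-q/(d\kappa)}$ in probability.

### 4.4. Normal Simulation Outputs

**Corollary 1.** *Let $\Theta$ be a grid with $\delta\le1/2$, and let $\epsilon=0$. Suppose that Conditions 1, 2 and 4 hold, with inverse-distance weights of order $b\notin\{d,d+H\}$. Suppose that the outputs are independent and normal with variances at most $\sigma_G^2$. Let each iteration take*
$$\nu\ge\max\{2,\ 4(d+1)\sigma_G^2\,\delta^{-2H}\log(1/\delta)\}$$
*replications, and let $v_i$ be the sample variance divided by the sample size. Then, for $0<\alpha<1$,*
$$\Pr\{\alpha|\Theta|^\kappa<T\le|\Theta|^\kappa/\alpha\}\ge1-C\alpha-8\delta .$$

*Proof.* Generate a stream of outputs for each solution in advance. After $j$ visits to a solution, the error of its sample mean exceeds $\delta^H$ with probability at most $2\exp(-j\nu\delta^{2H}/(2\sigma_G^2))$.

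By Jensen's inequality for the chi-square distribution, the sample variance $\hat\sigma^2$ satisfies $\mathrm E\exp(\hat\sigma^2/(4\sigma_G^2))\le\sqrt2$. Hence $v_i>\delta^{2H}$ with probability at most $2\exp(-j\nu\delta^{2H}/(4\sigma_G^2))$.

Both bounds are at most $2\delta^{(d+1)j}$. A union bound over all solutions and all $j\ge1$ gives a total of at most $8\delta$. Outside this event, the run agrees with one whose errors and variances are clipped to satisfy Condition 3 with $K=1$. Apply (9) and Markov's inequality to the clipped run, with $N=|\Theta|$. □

## 5. Implications for the Parameter Settings

The experiments of Sun et al. (2014) use $b=4$ and the correlation function $\exp(-t^{1/2})$, so $H=1/4$. Consider a quadratic peak ($q=2$) that lies on the grid, as in their two-dimensional test problem. Under Conditions 1–4, Theorem 2 gives the following orders for the expected time to visit the optimum as the grid is refined.

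| Dimension | $b=4$ | $b=d+1$ | Noise-free kriging |
|---|---|---|---|
| $d\le3$ | $\lvert\Theta\rvert^{7/8}$ | $\lvert\Theta\rvert^{7/8}$ | $\lvert\Theta\rvert^{7/8}$ |
| $d=4$ | $\lvert\Theta\rvert^{1+o(1)}$ | $\lvert\Theta\rvert^{7/8}$ | $\lvert\Theta\rvert^{7/8}$ |
| $d\ge5$ | $\lvert\Theta\rvert$ | $\lvert\Theta\rvert^{7/8}$ | $\lvert\Theta\rvert^{7/8}$ |

In up to three dimensions, avoiding the inversion thus costs only a constant factor. From dimension five on, the original setting has the order of blind search. Taking $b=d+1$ restores the kriging order without any inversion.

Sun et al. also suggest weights proportional to $(1-h(r_i))^{-b'}$. These are inverse-distance weights of order $2Hb'$, so the corresponding requirement is $b'>(d+H)/(2H)$.

Two qualifications are in order. First, the constant $\bar\Phi(CD)$ in Proposition 2 can be extremely small. GPS with $b<d$ may therefore beat blind search by a large factor, which is consistent with the reported experiments. Theorem 1(c) says that this factor stays bounded as the target shrinks.

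Second, the savings concern simulation effort only. By Lemma 1, the acceptance-rejection sampler examines of the order of $N$ proposals, whatever weights are used.

## 6. Conclusions

We have determined when the inversion-free fit of the GPS algorithm preserves the search efficiency of kriging, for Lipschitz objectives, powered-exponential correlations with $H<1$, and estimation errors of order at most $\delta^H$. It does so when $b>d+H$, and it gains only a constant factor over blind search when $b<d$. At an isolated peak, the exponent of the search time moves continuously between these two values.

Several questions remain open. For $d\le b\le d+H$ we have identified the exponent only at an isolated peak, and we have not found the exact corrections at the two thresholds. Our upper bounds do not cover a fixed noise level on an increasingly fine grid. The Gaussian correlation function ($H=1$), batches of several solutions, and approximate Markov chain sampling also lie outside the analysis.

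## Appendix A. Proof of Proposition 1

The spectral density $S$ of $M$ is a multiple of an isotropic stable density of index $2H$. Such a density is continuous and positive, and it is asymptotic to a positive multiple of $\|\omega\|^{-d-2H}$ at infinity (Blumenthal and Getoor 1960). Hence $S(\omega)\ge c(1+\|\omega\|)^{-d-2H}$.

We use the bump-function argument that is standard in kernel interpolation. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$ and $\phi(y)=0$ for $\|y\|\ge1$. Let $\phi_\rho(y)=\phi((y-x)/\rho)$. For any real weights,

$$\tilde\sigma^2(x)=\int\Big|e^{\mathrm i\omega\cdot x}-\sum_i\lambda_ie^{\mathrm i\omega\cdot x_i}\Big|^2S(\omega)\,d\omega .$$

Fourier inversion and the Cauchy–Schwarz inequality give, for $\rho\le\sqrt d$,

$$
\Big|1-\sum_i\lambda_i\phi_\rho(x_i)\Big|^2\le C\tilde\sigma^2(x)\,\rho^d\int|\hat\phi(\xi)|^2\Big(1+\frac{\|\xi\|}{\rho}\Big)^{d+2H}d\xi\le C\tilde\sigma^2(x)\,\rho^{-2H}.
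$$

For convex weights, $1-\sum_i\lambda_i\phi_\rho(x_i)\ge\sum_{r_i\ge\rho}\lambda_i$. This proves (i). Taking $\rho=\underline r$ gives $\tilde\sigma(x)\ge c\underline r^H$ for all real weights.

The standard deviation of $M(x)-M(x_i)$ is at most $Cr_i^H$. For convex weights, the triangle inequality gives $\tilde\sigma(x)\le C\sum_i\lambda_ir_i^H$. Moreover, $(\sum_i\lambda_i^2v_i)^{1/2}\le\eta\le K\underline r^H$, because $\underline r\ge\delta$. The kriging variance is at most the variance obtained by putting all weight on the nearest visited solution. This proves (ii).

For convex weights, (i) and $H<1$ give

$$
\Big|g(x)-\sum_i\lambda_ig(x_i)\Big|\le L\sum_i\lambda_ir_i=L\int_0^{\sqrt d}\sum_{r_i\ge\rho}\lambda_i\,d\rho\le Cs(x)\int_0^{\sqrt d}\rho^{-H}d\rho\le Cs(x).
$$

For kriging, the left-hand side is at most $L\tilde\sigma(x)$, by the reproducing property and the Cauchy–Schwarz inequality. The estimation errors change each of $\hat g^*$ and $m(x)$ by at most $\eta\le Cs(x)$. Therefore

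$$
\Big|\frac{\hat g^*-m(x)}{s(x)}-\frac{g^\circ-g(x)}{s(x)}\Big|\le C_0
$$

for a constant $C_0$. For $w\ge0$ we have $\bar\Phi(w+C_0)\ge ce^{-w^2}$ and $\bar\Phi(w-C_0)\le Ce^{-w^2/4}$. These inequalities prove (3).

At a visited $x$, we have $s(x)\le\eta$ and $\hat g^*-m(x)\ge(g^\circ-g(x)-2\eta)_+$. The last claim follows. □

## Appendix B. Proof of Proposition 2

Suppose that $n$ solutions have been visited. Every $r_i$ is at most $\sqrt d$, so at an unvisited $x$,

$$\sum_{r_i<\rho}\lambda_i(x)\le\frac Cn\sum_ir_i^{-b}\,1\{0<r_i<\rho\}.$$

By (2), the integral of the right-hand side is at most $C\rho^{d-b}$. Fix a constant $\rho\le1$ for which this is at most $1/8$.

By Markov's inequality, the unvisited points with $\sum_{r_i<\rho}\lambda_i>1/2$ have measure at most $1/4$. The other unvisited points have measure at least $1/4$. At each of them, Proposition 1(i) gives $s(x)\ge\tilde\sigma(x)\ge c$, while $\hat g^*-m(x)\le D$. □

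## Appendix C. Proof of Proposition 3

Let $B=B(x^*,R)$, so that $\mu(B)\ge cR^d$. Call a visited solution *near* if it lies in $B(x^*,2R)$ and *far* otherwise. Let $k\le n$ be the number of near solutions. If $k=0$, then $\underline r\ge R$ on $B$, and Proposition 1(ii) gives the result.

Otherwise, let $\rho=aRk^{-1/d}\ge\delta$. We remove three subsets from $B$.

1. Remove the points within distance $\rho$ of a near solution. Their measure is at most $Ck\rho^d=Ca^dR^d$.
2. Remove the points within distance $aR$ of more than $k/2$ near solutions. By Markov's inequality, their measure is at most $Ca^dR^d$. Fix $a$ so that each of these first two sets has measure at most $\mu(B)/4$.
3. Let $W(x)=\sum_{i\text{ near}}r_i^{-d-\theta}1\{r_i>\rho\}$. By (2), $\int W\,d\mu\le Ck\rho^{-\theta}$. Remove a set of measure at most $\mu(B)/4$ outside of which $W\le Ck^{1+\theta/d}R^{-d-\theta}$.

The remaining points have measure at least $\mu(B)/4$. They are unvisited and satisfy $\underline r\ge\rho$. Proposition 1(ii) therefore settles the case $\theta=H$.

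Now let $\theta<H$, and let $x$ be a remaining point. Near solutions have $r_i\le3R$, and $b\le d+\theta$. Hence

$$
\sum_{i\text{ near}}r_i^{-b}\le(3R)^{d+\theta-b}W(x)\le Ck^{1+\theta/d}R^{-b}.
$$

At least $k/2$ near solutions have $aR<r_i\le3R$, and all far solutions have $r_i>R$. With $F=\sum_{i\text{ far}}r_i^{-b}$, it follows that

$$
\sum_{r_i\ge aR}\lambda_i(x)\ge c\,\frac{F+kR^{-b}}{F+k^{1+\theta/d}R^{-b}}\ge ck^{-\theta/d}\ge cn^{-\theta/d}.
$$

Proposition 1(i), applied at radius $aR$, completes the proof. □

## Appendix D. Proof of Proposition 4

Taking $y\in E_j$ in the definition of $\Gamma$ shows that $\rho_j^H\le\Gamma u_j$. Fix $Q\in\mathcal Q_j$. Suppose that one of the first $n$ iterations visits a new solution $x\in Q\cap E_j$, and that $k\ge1$ distinct solutions of $Q\cap E_j$ were visited earlier.

For kriging, $s(x)\le C\rho_j^H\le u_j$ if $c_*$ is small enough. Thus each set $Q\cap E_j$ accounts for at most one wide iteration.

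For inverse-distance weights, $\sum_ir_i^{-b}\ge ck\rho_j^{-b}$. In the upper bound of Proposition 1(ii), the terms with $r_i\le\rho_j$ contribute at most $C\rho_j^H$. Every other term has $r_i\ge(\rho_j+\operatorname{dist}(x_i,Q))/2$. Therefore

$$
s(x)\le C\rho_j^H+\frac{C\rho_j^H}{k}\,\Sigma_{j,Q},\qquad
\Sigma_{j,Q}=\sum_y\Big(1+\frac{\operatorname{dist}(y,Q)}{\rho_j}\Big)^{H-b},
$$

where $y$ ranges over all distinct solutions visited in the first $n$ iterations.

If $c_*$ is small enough, the first term is at most $u_j/2$. The iteration can then be wide only if $k\le2C\rho_j^H\Sigma_{j,Q}/u_j$. Each value of $k$ occurs at most once in $Q\cap E_j$. So this set accounts for at most $1+2C\rho_j^H\Sigma_{j,Q}/u_j$ wide iterations.

Sum over $j$ and $Q$, and interchange these sums with the sum over $y$. The total is at most $\sum_j|\mathcal Q_j|+2C\Gamma n$. The first claim follows once $c_*\le1/(4C)$.

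For (4) and (5), order the cubes of $\mathcal Q_j$ by their distance from $y$. A volume comparison shows that the $i$th cube $Q$ satisfies

$$1+\operatorname{dist}(y,Q)/\rho_j\ge ci^{1/d}.$$

Because $Q$ meets $E_j$, the same quantity is also at least $cZ$, where $Z=1+\operatorname{dist}(y,E_j)/\rho_j$. If $b>d+H$, then

$$\Psi_j(y)\le C\sum_{i\ge1}\max\{i^{1/d},Z\}^{H-b}\le CZ^{d+H-b}.$$

If $b\ge d+\theta$ with $0<\theta<H$, then

$$\Psi_j(y)\le C\sum_{i\le|\mathcal Q_j|}i^{-1+(H-\theta)/d}\le C|\mathcal Q_j|^{(H-\theta)/d}.\qquad\square$$
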